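\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{\mathcal P}

\begin{document}

\title{Asymptotically optimal radii for generalized equations with monotone operator under an affine invariant Lipschitz condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the generalized equation $F(x)+T(x)\ni0$ in an infinite-dimensional real Hilbert space, where $T$ is maximal monotone, $F'$ is self-adjoint, and $F'(x^*)$ is positive definite with condition number at most $\chi$ at the solution $x^*$. We assume that $F'(x^*)^{-1}F'$ is $K$-Lipschitz. For $T=0$ this gives Newton's method the convergence radius $2/(3K)$, whatever $\chi$ is. We show that under a linear constraint no method has a local error bound free of $\chi$, and we find the asymptotically exact loss. For fixed $q\in(0,1)$, the largest initial error bound that some method can reduce by the factor $q$ with $N$ evaluations of $F$ and $F'$ is $(1+o(1))R_N$, where
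\[
R_N=\frac4K\Big(\frac{q}{2\sqrt\chi}\Big)^{1/N}\Big(\frac{N+1}{1-q^2}\Big)^{(N+1)/(2N)}
\]
and $o(1)\to0$ as $KR_N\to0$, uniformly in $N$. A regularized Newton method attains this radius. The lower bound also covers randomized methods and methods using higher derivatives. From any fixed fraction of the radius $2/(3K)$, reducing the error bound to one third takes $(1+o(1))\ln\chi/\ln\ln\chi$ evaluations as $\chi\to\infty$.
\end{abstract}

\section{Introduction}\label{sec:int}

Let $H$ be a real Hilbert space, $F:H\to H$ a continuously differentiable function and $T:H\rightrightarrows H$ a maximal monotone operator. Our subject is the problem
\begin{equation}\label{eq:ge}
\mbox{find $x$ such that}\quad F(x)+T(x)\ni0 .
\end{equation}
It is a nonlinear equation when $T=0$ and a variational inequality when $T$ is a normal cone. When $F=\nabla g$ and $T=\partial\psi$, it is the optimality condition for minimizing $g+\psi$. Newton's method for \eqref{eq:ge}, which goes back to Josephy \cite{Josephy}, is
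\begin{equation}\label{eq:newton}
F(x_k)+F'(x_k)(x_{k+1}-x_k)+T(x_{k+1})\ni0,\qquad k=0,1,\ldots.
\end{equation}

For $T=0$, the local theory at a solution $x^*$ is usually based on the affine invariant condition
\begin{equation}\label{eq:aff}
\big\|F'(x^*)^{-1}[F'(x)-F'(y)]\big\|\le K\|x-y\| .
\end{equation}
It gives the optimal convergence radius $2/(3K)$ and error bounds in which the conditioning of $F'(x^*)$ plays no role; see \cite{TW,Wang}, and \cite{Ferreira} for the version with a majorant function. Conditions of this kind were advocated in \cite{DH}, and they underlie mesh independence results such as \cite{WSD}.

Silva \cite{Silva} carried the majorant theory over to \eqref{eq:ge}, with $F'(x^*)$ positive and invertible. In the Lipschitz case he again obtains the radius $2/(3K)$, but under the hypothesis
\begin{equation}\label{eq:prod}
\|F'(x^*)^{-1}\|\,\|F'(x)-F'(y)\|\le K\|x-y\| .
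\end{equation}
The analysis of strongly regular problems in \cite{FS} uses a product of the same kind. If $F'(x^*)$ has condition number $\chi$, then \eqref{eq:aff} implies \eqref{eq:prod} only with $K\chi$ in place of $K$, so the guaranteed radius drops to $2/(3K\chi)$. We ask how much of this loss can be recovered, either by a better analysis or by a better method.

We answer this question for functions with self-adjoint derivative, allowing every method that knows $T$ and evaluates $F$ and $F'$ at $N$ points. Theorem~\ref{th:main} determines the radius from which the error bound can be reduced by a given factor. For small radii it has order $\sqrt N\,\chi^{-1/(2N)}/K$, and our upper and lower bounds agree asymptotically, including the constant, uniformly in $N$. The lower bound already holds for the minimization of a smooth strongly convex function over a linear subspace. Thus the error bounds of \cite{Silva} have no affine invariant version free of $\chi$, for Newton's method or for any other.

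The closest upper bounds that we know concern $T=\partial\psi$. Near $x^*$, condition \eqref{eq:aff} makes the Hessian of the potential stable in the sense of \cite{KSJ}, as it is for quasi-self-concordant functions. For such functions, trust-region and regularized Newton methods decrease the objective gap at a linear rate independent of $\chi$ \cite{Doikov,KSJ}. In our setting such a rate amounts to $O(\ln\chi)$ evaluations. Theorem~\ref{th:ball} shows that the right number is $(1+o(1))\ln\chi/\ln\ln\chi$. The lower bounds of \cite{ASS} for second-order methods concern unconstrained problems, where the effect studied here cannot occur.

Several tools are borrowed. Our lower bound uses a resisting oracle \cite{NY} and a chain which reveals one direction per evaluation, flattened near the origin as in \cite{CDHS}. Our upper bound uses the telescoping inequality of the proximal point method \cite{Rock76} and an implicitly chosen regularization parameter, as in \cite{MS}. It ends with the arithmetic--geometric mean inequality, as do superlinear estimates for quasi-Newton methods \cite{RN}. The new ingredients are a chain whose links are amplified by the constraint, and a sequence of spectrally weighted norms which matches that chain up to a factor $1+o(1)$ per step.

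Section~\ref{sec:pre} fixes the notation and estimates the linearization error. The main theorem is stated in Section~\ref{sec:main}. The hard problems and the optimal method are constructed in Section~\ref{sec:basic}, and the theorem is proved in Section~\ref{sec:proof}. Section~\ref{sec:special} treats the iteration \eqref{eq:newton}, starting points in the classical ball, and Smale's condition.

\section{Preliminaries}\label{sec:pre}

We write $B(x,r)$ and $B[x,r]$ for open and closed balls, and $N_C$ for the normal cone operator of a closed convex set $C$. For a closed subspace $L$ we have $N_L(x)=L^\perp$ at each $x\in L$. A bounded operator $P$ is \emph{positive definite} if it is self-adjoint and $P\succeq cI$ for some $c>0$. We then put $\|v\|_P:=\ip{Pv}{v}^{1/2}$. The \emph{linearization error} of $F$ is
\[
E_F(x,y):=F(y)-F(x)-F'(x)(y-x).
\]
The following facts are standard; see \cite{BC,Rock70}.

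\begin{lemma}\label{le:mono}
Let $T$ be maximal monotone. If $G$ is positive definite, then for each $b\in H$ the inclusion $b\in Gx+T(x)$ has exactly one solution. If $C$ is a closed convex set whose interior meets the domain of $T$, then $T+N_C$ is maximal monotone.
\end{lemma}

Self-adjointness of $F'$ enters our estimates through the next lemma.

\begin{lemma}\label{le:err}
Let $\Omega\subseteq H$ be open and convex, $F:\Omega\to H$ continuously differentiable with self-adjoint derivative, and $P$ positive definite. Suppose that $P^{-1}F'$ is $1$-Lipschitz on $\Omega$. Then, for $x,x+h\in\Omega$, for $v,y\in H$ and for every decomposition $h=h'+h''$,
\begin{align}
|\ip{[F'(x+h)-F'(x)]v}{y}|&\le\|h\|\,\|v\|_P\|y\|_P,\label{eq:e1}\\
|\ip{E_F(x,x+h)}{y}|&\le\tfrac12\|h\|^2\|Py\|,\label{eq:e2}\\
|\ip{E_F(x,x+h)}{y}|&\le\tfrac12\big(\|h\|\,\|h'\|_P+\|h''\|\,\|h\|_P\big)\|y\|_P.\label{eq:e3}
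\end{align}
\end{lemma}

\begin{proof}
Let $D=F'(x+h)-F'(x)$. The operator $P^{-1/2}DP^{-1/2}$ is self-adjoint and similar to $P^{-1}D$. Its norm is therefore the spectral radius of $P^{-1}D$, which is at most $\|h\|$. This is \eqref{eq:e1}. The formula
\begin{equation}\label{eq:int}
E_F(x,x+h)=\int_0^1[F'(x+\tau h)-F'(x)]h\,d\tau
\end{equation}
gives $\|P^{-1}E_F(x,x+h)\|\le\|h\|^2/2$, and hence \eqref{eq:e2}. Next, for small $s>0$,
\[
[F(x+h+sv)-F(x+h)]-[F(x+sv)-F(x)]=\int_0^1[F'(x+\tau h+sv)-F'(x+\tau h)]h\,d\tau .
\]
Take the inner product with $y$, apply \eqref{eq:e1} on the right, divide by $s$ and let $s\to0$. We get
\begin{equation}\label{eq:e4}
|\ip{Dv}{y}|\le\|v\|\,\|h\|_P\|y\|_P .
\end{equation}
Finally, write the last factor $h$ in \eqref{eq:int} as $h'+h''$. Estimating the first part by \eqref{eq:e1} and the second by \eqref{eq:e4}, both with increment $\tau h$, we obtain \eqref{eq:e3}.
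\end{proof}

\section{Local analysis of arbitrary methods}\label{sec:main}

We first specify the problems and the methods.

\begin{definition}
For $K>0$ and $\chi\ge1$, the class $\cP(K,\chi)$ consists of the triples $(F,T,x^*)$ such that
\begin{itemize}
\item[\bf a1)] $F:H\to H$ is continuously differentiable with self-adjoint derivative, $T$ is maximal monotone, and $0\in F(x^*)+T(x^*)$;
\item[\bf a2)] $A:=F'(x^*)$ is positive definite and $\|A\|\,\|A^{-1}\|\le\chi$;
\item[\bf a3)] inequality \eqref{eq:aff} holds for all $x,y\in H$.
\end{itemize}
\end{definition}

\begin{definition}
A \emph{method with $N$ evaluations} is given $K$, $\chi$, the operator $T$, a point $x_0$, and numbers $t>0$ and $q\in(0,1)$. It chooses points $y_0,\ldots,y_{N-1}$ one after another, is told $F(y_k)$ and $F'(y_k)$ after choosing $y_k$, and returns a point $y_N$. Each choice is an arbitrary function of the given data and of the earlier answers. In a \emph{randomized} method it also depends measurably on a random seed.

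The method \emph{achieves the factor $q$ from distance $t$} if $\|y_N-x^*\|\le qt$ for every $(F,T,x^*)\in\cP(K,\chi)$ and every $x_0\in B[x^*,t]$. For a randomized method we require this with probability at least $1/2$ on each problem.
\end{definition}

Only evaluations of $F$ and $F'$ are counted, so auxiliary inclusions involving $T$ may be solved at no cost. Our main result is the following.

\begin{theorem}\label{th:main}
Let $q,\eta\in(0,1)$. There is $\delta>0$, depending only on $q$ and $\eta$, with the following property. Let $N\ge1$, $\chi\ge1$ and $K,t>0$ with $Kt\le\delta$, and put
\begin{equation}\label{eq:RN}
R_N:=\frac4K\Big(\frac{q}{2\sqrt\chi}\Big)^{1/N}\Big(\frac{N+1}{1-q^2}\Big)^{(N+1)/(2N)} .
\end{equation}
\begin{itemize}
\item[\rm(i)] If $t\le(1-\eta)R_N$, then a deterministic method with $N$ evaluations achieves the factor $q$ from distance $t$.
\item[\rm(ii)] If $t\ge(1+\eta)R_N$ and $\dim H=\infty$, then no method with $N$ evaluations, deterministic or randomized, does so. This remains true if we only admit problems in which $F$ is the gradient of a strongly convex $C^\infty$ function, $T=N_L$ for a closed subspace $L$, and $x_0\in L$, and if each evaluation returns all derivatives of $F$. For deterministic methods it also holds when $\dim H=(2N+1)(2N+3)$.
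\end{itemize}
\end{theorem}

\begin{remark}\label{re:scale}
Replacing $F(x)$ and $T(x)$ by $KF(x/K)$ and $KT(x/K)$ reduces $K$ to $1$ and multiplies distances by $K$. Multiplying $F$ and $T$ by the same positive number changes neither $K$ nor $\chi$. Thus solvability depends on $K$ and $t$ only through $Kt$, and it is monotone in $Kt$ because $\cP(K,\chi)$ grows with $K$.

Let $\dim H=\infty$, and let $r_N$ be the supremum of the distances from which the factor $q$ can be achieved with $N$ evaluations. Theorem~\ref{th:main} gives $|r_N/R_N-1|\le\eta$ whenever $KR_N\le\delta/2$. In particular, $r_N/R_N\to1$ as $\chi\to\infty$ for each $N$. For $T=0$, in contrast, a single Newton step achieves the factor $q$ as soon as $Kt\le2q/(1+2q)$, for every $\chi$.
\end{remark}

\begin{remark}
Let $f$ be a majorant function as in \cite{Ferreira,Silva}, so that $f'$ is convex, and suppose that $K:=f''(0)>0$. Then \eqref{eq:aff} implies the affine invariant majorant condition
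\[
\big\|F'(x^*)^{-1}[F'(x)-F'(x^*+\tau(x-x^*))]\big\|\le f'(\|x-x^*\|)-f'(\tau\|x-x^*\|),\qquad\tau\in[0,1].
\]
Hence our lower bounds apply under every such majorant. We claim the matching upper bounds only under a1--a3 and under the hypotheses of Section~\ref{sec:smale}.
\end{remark}

\subsection{Basic results}\label{sec:basic}

We begin with the hard problems. They are built from the cubic
\[
p(a,b):=\tfrac12a^2b-\tfrac16b^3,\qquad p''(a,b)=\begin{pmatrix}b&a\\a&-b\end{pmatrix}.
\]
Its Hessian is linear in $(a,b)$ and has norm $\sqrt{a^2+b^2}$, so it is $1$-Lipschitz.

\begin{lemma}\label{le:cut}
For each $\eps>0$ there is a $C^\infty$ function $\phi:\mathbb R^2\to\mathbb R$, with compact support not containing the origin, such that $\phi=p$ near the unit circle and $\phi''$ is $(1+\eps)$-Lipschitz.
\end{lemma}

\begin{proof}
Take a smooth $\psi:\mathbb R\to[0,1]$ with compact support and $\psi=1$ near $0$. For $M\ge1$ let $\phi(z)=\psi(M^{-1}\ln\|z\|)\,p(z)$ and $\phi(0)=0$. For $1\le i\le3$, the $i$-th derivative of the first factor is $O(M^{-1}\|z\|^{-i})$, while the derivative of $p$ of order $3-i$ is $O(\|z\|^i)$. By the Leibniz rule, $\|\phi'''\|\le1+O(1/M)$ uniformly. It suffices to take $M$ large.
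\end{proof}

The next construction alternates two mechanisms. The cubic turns a coordinate of size $a_j$ into one of size about $a_j^2/4$, in a new direction. The constraint then magnifies that coordinate to any prescribed size $a_{j+1}$. The price is that the condition number is multiplied by the square of the magnification.

\begin{proposition}\label{pr:low}
Let $K=1$, $0<\eps\le1/2$ and $\mu:=(1-\eps)/4$. There is $\delta_1(\eps)\in(0,1)$ with the following property. Let $t\le\delta_1(\eps)$, and let $a_0,\ldots,a_N>0$ satisfy
\begin{equation}\label{eq:adm}
(1+\eps)\sum_{j=0}^Na_j^2\le t^2,\qquad \mu a_j^2\le a_{j+1}\quad(j<N),\qquad(1+\eps)\prod_{j=0}^{N-1}\frac{a_{j+1}}{\mu a_j^2}\le\sqrt\chi .
\end{equation}
If $qt<a_N$, then no method with $N$ evaluations achieves the factor $q$ from distance $t$, in any of the settings listed in Theorem~\ref{th:main}{\rm(ii)}.
\end{proposition}

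\begin{proof}
Take $\phi$ from Lemma~\ref{le:cut}. Choose $\delta_1$ so that $t\le\delta_1$ implies
\begin{equation}\label{eq:small}
t^2\le\eps,\qquad\frac{1+t}{1-t}\le(1+\eps)^2,\qquad\frac{1-\eps^2}{(1-t^2)(1-t)}\le1,\qquad t\sup\|\phi''\|\le\frac12 .
\end{equation}

\emph{Step 1: the problems.} Put $w_0=1$ and $b_N=c_N=0$. For $j<N$ define
\[
b_j=\mu a_j^2,\qquad\theta_j=\frac{b_j}{a_{j+1}}\le1,\qquad w_{j+1}=\theta_j^2w_j,\qquad c_j=\frac{2b_j(2-c_{j+1}b_{j+1})}{a_j^2-b_j^2}.
\]
Since $b_j\le ta_j$, backward induction gives, for $j<N$,
\begin{equation}\label{eq:cj}
0<c_j\le\frac{4\mu}{1-t^2}=\frac{1-\eps}{1-t^2}\le1 .
\end{equation}
Moreover $\sum_j(a_j^2+b_j^2)\le(1+t^2)\sum_ja_j^2\le t^2$. Let $\rho_j=(a_j^2+b_j^2)^{1/2}\le t$ and $\phi_j(z)=\rho_j^3\phi(z/\rho_j)$. Then $\phi_j=p$ near $(a_j,b_j)$ and $\phi_j=0$ near the origin. Its Hessian is $(1+\eps)$-Lipschitz and has norm at most $1/2$.

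Identify $H$ with $V^{2N+1}$, where $\dim V=\infty$, or $\dim V=2N+3$ in the finite-dimensional case. Write $x=(X_0,Z_0,X_1,Z_1,\ldots,Z_{N-1},X_N)$, and let $W$ be the operator which multiplies the blocks $X_j$ and $Z_j$ by $w_j$. Set
\[
L=\{x:\ Z_j=\theta_jX_{j+1}\text{ for all }j<N\},\qquad T=N_L,\qquad x_0=0 .
\]
Given unit vectors $u_0,\ldots,u_N\in V$, define for $0\le k\le N$
\[
g_k(x)=\tfrac12\ip{Wx}{x}-a_0(1-c_0b_0)\ip{X_0}{u_0}-\sum_{j<k}w_jc_j\,\phi_j\big(\ip{X_j}{u_j},\ip{Z_j}{u_{j+1}}\big).
\]
The function $g_k$ depends only on $u_0,\ldots,u_k$, and $T$ does not depend on these vectors at all. Let $F=\nabla g_N$, and let $x^*$ have the blocks $X_j=a_ju_j$ and $Z_j=b_ju_{j+1}$. Then $x^*\in L$ and $\|x^*-x_0\|\le t$.

\emph{Step 2: the problems belong to $\cP(1,\chi)$.} The $X_0$-block of $F(x^*)$ vanishes. Since $w_{j+1}a_{j+1}=\theta_jw_jb_j$, its $X_{j+1}$-block is
\[
w_{j+1}a_{j+1}(1-c_{j+1}b_{j+1})u_{j+1}=\theta_jw_jb_j(1-c_{j+1}b_{j+1})u_{j+1}.
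\]
By the definition of $c_j$, its $Z_j$-block is
\[
w_j\big[b_j-\tfrac12c_j(a_j^2-b_j^2)\big]u_{j+1}=-w_jb_j(1-c_{j+1}b_{j+1})u_{j+1}.
\]
The space $L^\perp$ is given by $X_0=0$ and $X_{j+1}+\theta_jZ_j=0$ for $j<N$. Hence $F(x^*)\in L^\perp$, and a1 holds.

For $j<N$, consider the plane spanned by $u_j$ in the block $X_j$ and $u_{j+1}$ in the block $Z_j$. These planes are mutually orthogonal, and $W=w_jI$ on the $j$-th one. Therefore $F'(x)=W(I-S(x))$, where $S(x)$ equals $c_j\phi_j''$ on the $j$-th plane and vanishes on the orthogonal complement of the planes. The operator $S(x)$ is self-adjoint and commutes with $W$. By \eqref{eq:cj},
\[
\|S(x)\|\le\tfrac12,\qquad\|S(x^*)\|\le t,\qquad\|S(x)-S(y)\|\le\frac{1-\eps^2}{1-t^2}\|x-y\| .
\]
The first bound shows that $g_N$ is strongly convex. The second gives $(1-t)W\preceq A\preceq(1+t)W$. As the $w_j$ are nonincreasing, the condition number of $A$ is at most $\frac{1+t}{1-t}\prod_j\theta_j^{-2}$, which is at most $\chi$ by \eqref{eq:adm} and \eqref{eq:small}. This is a2. Finally,
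\[
A^{-1}[F'(x)-F'(y)]=(I-S(x^*))^{-1}[S(y)-S(x)],
\]
so a3 follows from the third inequality in \eqref{eq:small}.

\emph{Step 3: the choice of $u_0,\ldots,u_N$.} Fix $0<\xi<a_N-qt$ such that every $\phi_j$ vanishes on the square $(-\xi,\xi)^2$. Given a method, consider the fictitious run in which the request $y_k$ is answered with the value and the derivatives of $\nabla g_k$ at $y_k$. In this run, $y_0,\ldots,y_k$ depend only on the seed and on $u_0,\ldots,u_{k-1}$.

We choose $u_0,\ldots,u_N$ in this order, independently of the seed. Let $\mathcal E_k$ be the event that the blocks $X_k$ and (if $k\ge1$) $Z_{k-1}$ of the points $y_0,\ldots,y_k$ all have inner product with $u_k$ in $(-\xi,\xi)$. If $\dim V=\infty$, the inner products of these blocks with an orthonormal sequence tend to zero for every seed, and hence in probability. Taking for $u_k$ a late member of the sequence, we make $\mathcal E_k$ fail with probability less than $1/(2N+2)$. If the method is deterministic, there are at most $2N+2$ such blocks, and we take $u_k$ orthogonal to all of them. This only requires $\dim V\ge2N+3$.

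With probability greater than $1/2$, all the events $\mathcal E_k$ occur. In that case the terms of $g_N$ with index $j\ge k$ vanish near $y_k$, so $g_N=g_k$ near $y_k$. By induction on $k$, the fictitious run is then the true run on $F$. Comparing the $X_N$-blocks in the direction $u_N$, we get $\|y_N-x^*\|\ge a_N-\xi>qt$.
\end{proof}

We turn to the method. In the problems above, the energy passed along a link is shared equally by the blocks $Z_j$ and $X_{j+1}$, and only the half in $X_{j+1}$ drives the next link. To reach the same constant, the method has to discount the other half. It does so by giving a small weight to the upper part of the spectrum of $F'(x_0)$.

\emph{For the rest of this subsection we assume the following.} The numbers $\eps$ and $t$ satisfy $0<\eps\le1/100$ and $0<t\le\eps^5$. The hypotheses of Lemma~\ref{le:err} hold with $P=F'(x_0)$ on a set $\Omega$ containing $C:=B[x_0,2t]$, and $I\preceq P\preceq\chi I$. The operator $T$ is maximal monotone, and \eqref{eq:ge} has a solution $x^*\in B[x_0,t]$.

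By Lemma~\ref{le:mono}, $\widetilde T:=T+N_C$ is maximal monotone. Clearly $0\in F(x^*)+\widetilde T(x^*)$, and \eqref{eq:e1} gives
\begin{equation}\label{eq:pos}
F'(x)\succeq(1-2t)P,\qquad x\in C .
\end{equation}
Put $\ell=(1+3\eps)/16$, $\ell_0=2\ell$, and $\ell_k=\ell$ for $k\ge1$. Start with $\Pi_0=I$. Given $x_k\in C$ and a spectral projection $\Pi_k$ of $P$, define
\[
|v|_k^2:=\|\Pi_kv\|_P^2+\eps^2\|(I-\Pi_k)v\|_P^2,\qquad\text{so that}\qquad\eps\|v\|_P\le|v|_k\le\|v\|_P .
\]
Find $h_k\in H$ and $\lambda_k\ge0$ such that
\begin{equation}\label{eq:step}
F(x_k)+(F'(x_k)+\lambda_kI)h_k+\widetilde T(x_k+h_k)\ni0,\qquad\lambda_k=2\ell_k|h_k|_k^2 .
\end{equation}
If $h_k=0$, stop. Otherwise set $x_{k+1}=x_k+h_k$ and $\beta_k=|h_k|_k$, and let $\Pi_{k+1}$ be the spectral projection of $P$ for the interval $[0,\eps^{-6}\beta_k^2]$. Computing $x_N$ takes $N$ evaluations.

\begin{lemma}\label{le:wd}
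System \eqref{eq:step} has a solution, and every solution satisfies $x_k+h_k\in C$. If $h_k=0$, then $x_k=x^*$.
\end{lemma}

\begin{proof}
By \eqref{eq:pos} and Lemma~\ref{le:mono}, for each $\lambda\ge0$ the inclusion in \eqref{eq:step} has a unique solution $h(\lambda)$. The domain of $\widetilde T$ lies in $C$, so $x_k+h(\lambda)\in C$ and $\|h(\lambda)\|\le4t$. Monotonicity gives $(1-2t)\|h(\lambda)-h(\lambda')\|\le4t|\lambda-\lambda'|$. Thus $\lambda-2\ell_k|h(\lambda)|_k^2$ is continuous, nonpositive at $0$ and positive for large $\lambda$, so it has a zero. If $h_k=0$, monotonicity gives $\ip{F(x_k)-F(x^*)}{x_k-x^*}\le0$, and \eqref{eq:pos} forces $x_k=x^*$.
\end{proof}

\begin{proposition}\label{pr:up}
Suppose that $h_0,\ldots,h_{N-1}$ are nonzero. Then $e:=\|x_N-x^*\|$ satisfies $e\le t$ and
\[
e\le3\eps^2t+2\sqrt\chi\,\Big(\frac{1+5\eps}4\Big)^N\Big(\frac{t^2-e^2}{N+1}\Big)^{(N+1)/2}.
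\]
\end{proposition}

\begin{proof}
Write $d_k=x_k-x^*$. For $0\le k<N$ put
\[
\Delta_k=\|d_k\|^2-\|d_{k+1}\|^2,\qquad E_k=E_F(x_k,x_{k+1}),\qquad\zeta_k=\frac{|d_{k+1}|_{k+1}}{(1-\eps)\beta_k},
\]
and let $\zeta_{-1}=0$. We have $\|d_k\|\le3t$ and $\|h_k\|\le4t$. By \eqref{eq:step}, $E_k-F(x_{k+1})-\lambda_kh_k\in\widetilde T(x_{k+1})$. Combine the monotonicity of $\widetilde T$ with \eqref{eq:pos} and the identity $2\ip{h_k}{d_{k+1}}=\|h_k\|^2-\Delta_k$. This gives
\begin{equation}\label{eq:basic}
(1-2t)\|d_{k+1}\|_P^2+\ell_k\beta_k^2\big(\|h_k\|^2-\Delta_k\big)\le\ip{E_k}{d_{k+1}} .
\end{equation}

\emph{Step 1: a rough estimate.} Let $m=\|d_{k+1}\|_P/\beta_k$. Apply \eqref{eq:e3} with $h''=0$, and use $\|h_k\|_P\le\beta_k/\eps$ and $\ell_k\Delta_k\le2t^2$. Then \eqref{eq:basic} yields $(1-2t)m^2\le2t^2+2tm/\eps$. If $m>3t/\eps$, the right side is less than $(2\eps^2/9+2/3)m^2$, which is impossible. Hence
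\begin{equation}\label{eq:rough}
\|d_{k+1}\|_P\le(3t/\eps)\beta_k\le\eps\beta_k .
\end{equation}
Since $h_k=d_{k+1}-d_k$, we get $\beta_k\le\eps\beta_k+|d_k|_k$, that is,
\begin{equation}\label{eq:link}
\beta_k\le\zeta_{k-1}\beta_{k-1},\qquad1\le k<N .
\end{equation}

\emph{Step 2: the sharp estimate.} Split $h_k=h'+h''$ with $h'=\Pi_kh_k$. Split $d_{k+1}=y'+y''$ with $y'=\Pi_{k+1}d_{k+1}$. Put $u=\|y'\|_P/\beta_k$ and $v=\|y''\|_P/\beta_k$.

The choice of $\Pi_{k+1}$ gives $\|Py'\|\le\eps^{-3}\beta_k\|y'\|_P$. By \eqref{eq:e2} and $\|h_k\|\le4\eps^5$,
\[
\ip{E_k}{y'}\le2\eps^2\|h_k\|\,u\,\beta_k^2 .
\]
Next, $\|h'\|_P\le\beta_k$. If $k=0$ then $h''=0$. If $k\ge1$, the choice of $\Pi_k$ and \eqref{eq:link} give
\[
\|h''\|\le\eps^3\|h_k\|_P/\beta_{k-1}\le\eps^2\beta_k/\beta_{k-1}\le\eps^2\zeta_{k-1}.
\]
In both cases \eqref{eq:e3} shows that
\[
\ip{E_k}{y''}\le\tfrac12\big(\|h_k\|+\eps\zeta_{k-1}\big)v\,\beta_k^2 .
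\]
Insert these two bounds in \eqref{eq:basic}, divide by $\beta_k^2$, and use
\begin{gather*}
2\eps^2\|h_k\|u\le\eps^2\|h_k\|^2+\eps^2u^2,\qquad\tfrac12\eps\zeta_{k-1}v\le\eps\zeta_{k-1}^2+\eps v^2,\\
\tfrac12\|h_k\|v\le\frac{\|h_k\|^2}{16(1-2\eps)}+(1-2\eps)v^2 .
\end{gather*}
As $\eps^2+1/(16(1-2\eps))\le\ell$ for $\eps\le1/100$, we obtain
\[
(1-2t-\eps^2)u^2+(\eps-2t)v^2+(\ell_k-\ell)\|h_k\|^2\le\ell_k\Delta_k+\eps\zeta_{k-1}^2 .
\]
The first two terms add up to at least $(1-\eps)(u^2+\eps^2v^2)=(1-\eps)^3\zeta_k^2$. Therefore
\begin{equation}\label{eq:sharp}
(1-3\eps)\zeta_k^2+(\ell_k-\ell)\|h_k\|^2\le\ell_k\Delta_k+\eps\zeta_{k-1}^2 .
\end{equation}

\emph{Step 3: summation.} Add one half of \eqref{eq:sharp} for $k=0$ to \eqref{eq:sharp} for $k=1,\ldots,N-1$. The $\Delta_k$ telescope, and we find
\[
\frac\ell2\|h_0\|^2+(1-5\eps)\Big(\frac{\zeta_0^2}2+\sum_{k=1}^{N-1}\zeta_k^2\Big)\le\ell\,(t^2-e^2).
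\]
In particular $e\le t$. With $c=(1+5\eps)/4$ we have $\ell\le(1-5\eps)c^2$, so
\[
\frac{\|h_0\|^2}2+\frac{\zeta_0^2}{2c^2}+\sum_{k=1}^{N-1}\frac{\zeta_k^2}{c^2}\le t^2-e^2 .
\]
The arithmetic--geometric mean inequality for these $N+1$ terms gives
\[
\|h_0\|\prod_{k=0}^{N-1}\zeta_k\le2c^N\Big(\frac{t^2-e^2}{N+1}\Big)^{(N+1)/2}.
\]
By $P\succeq I$, \eqref{eq:link} and $\beta_0=\|h_0\|_P\le\sqrt\chi\,\|h_0\|$,
\[
\|\Pi_Nd_N\|\le|d_N|_N\le\zeta_{N-1}\beta_{N-1}\le\sqrt\chi\,\|h_0\|\prod_{k=0}^{N-1}\zeta_k .
\]
Finally, \eqref{eq:rough} gives $\|(I-\Pi_N)d_N\|\le\eps^3\|d_N\|_P/\beta_{N-1}\le3\eps^2t$. The last three estimates prove the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

We find a value of $\delta$ for each part and take the smaller one.

\begin{proof}[Proof of {\rm(i)}]
Let $\eps=\min\{1/100,q/3,\eta/8\}$ and $\delta=\eps^5/2$. We shall use the hypotheses on $F$ only in $\Omega=B(x^*,4t)$, which contains $B[x_0,2t]$.

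The first evaluation reveals $P=F'(x_0)$. Since $\|A^{-1}P-I\|\le Kt$, the Neumann series gives $\|P^{-1}A\|\le1/(1-Kt)$. So $P^{-1}F'$ is Lipschitz with constant $K/(1-Kt)$. Also, \eqref{eq:e1}, applied with $A$ in place of $P$ after scaling, gives $(1-Kt)A\preceq P\preceq(1+Kt)A$. Rescale as in Remark~\ref{re:scale}, so that $P^{-1}F'$ is $1$-Lipschitz and $\|P^{-1}\|=1$. The assumptions preceding \eqref{eq:pos} then hold with $t$ and $\chi$ replaced by
\[
\bar t=\frac{Kt}{1-Kt}\le\eps^5,\qquad\bar\chi=\frac{1+Kt}{1-Kt}\,\chi\le\frac{\chi}{(1-\eps)^2}.
\]
Perform $N$ steps of \eqref{eq:step}, taking the smallest admissible $\lambda_k$ each time, and return the last point. If the iteration stops, it has found $x^*$. Otherwise, suppose that the rescaled error exceeds $q\bar t$. Since $3\eps^2\le\eps q$, Proposition~\ref{pr:up} gives
\[
(1-\eps)q<2\sqrt{\bar\chi}\,\Big(\frac{(1+5\eps)\bar t}4\Big)^N\Big(\frac{1-q^2}{N+1}\Big)^{(N+1)/2}.
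\]
By \eqref{eq:RN}, this implies $((1+5\eps)\bar t)^N>(1-\eps)^2(KR_N)^N$. As $\bar t\le Kt/(1-\eps)$, we conclude that
\[
t>\frac{(1-\eps)^3}{1+5\eps}R_N\ge(1-8\eps)R_N\ge(1-\eta)R_N,
\]
contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of {\rm(ii)}]
We may assume that $K=1$. For small $\eps>0$, define $\omega\in(0,1)$ by
\[
\omega^2(1-q^2)+(1+\eps)^2q^2=\frac1{1+\eps}.
\]
Then $\omega\to1$ as $\eps\to0$. Fix $\eps=\eps(q,\eta)\le1/2$ with $(1+\eps)^2\le(1+\eta)(1-\eps)\omega^2$, and let $\delta=\min\{q,\delta_1(\eps)\}$. Put
\[
s=\omega t\Big(\frac{1-q^2}{N+1}\Big)^{1/2},\qquad a_0=\sqrt2\,s,\qquad a_1=\cdots=a_{N-1}=s,\qquad a_N=(1+\eps)qt .
\]
We check \eqref{eq:adm}. First, $\sum_ja_j^2=(N+1)s^2+a_N^2=t^2/(1+\eps)$. Second, $s\le t\le q$ gives $\mu a_j^2\le s^2\le\min\{s,qt\}\le a_{j+1}$ for $j<N$. Third,
\[
(1+\eps)\prod_{j=0}^{N-1}\frac{a_{j+1}}{\mu a_j^2}=\frac{(1+\eps)a_N}{2\mu^Ns^{N+1}}=\frac{(1+\eps)^2\sqrt\chi}{(1-\eps)^N\omega^{N+1}}\Big(\frac{R_N}t\Big)^N\le\sqrt\chi\,\Big(\frac{(1+\eta)R_N}t\Big)^N\le\sqrt\chi .
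\]
Since $a_N>qt$, Proposition~\ref{pr:low} completes the proof.
\end{proof}

\begin{remark}
The deterministic lower bound also holds for complementarity problems, that is, for the fixed operator $T=N_{\mathbb R^n_+}$ with $n=(2N+1)(2N+3)$. Choose orthonormal coordinates in which $L=\{x:x_i=0\text{ for }i\in J\}$. Let $\bar x_i=0$ for $i\in J$ and $\bar x_i=t$ otherwise. The number $M=\|F(x^*)\|$ does not depend on the vectors $u_j$. The function $x\mapsto F(x-\bar x)+M\sum_{i\in J}e_i$, where the $e_i$ are the coordinate vectors, defines a complementarity problem with solution $\bar x+x^*$. A method for this problem started at $\bar x$ is a method for the original one.
\end{remark}

\section{Some special cases}\label{sec:special}

We now compare the optimal radii with that of Newton's method, remove the smallness assumption on $Kt$ at the cost of the exact constant, and treat analytic functions.

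In the proofs of the first two subsections, and in Lemma~\ref{le:reg}, the problem $(F,T,x^*)\in\cP(K,\chi)$ is normalized so that $K=1$ and $I\preceq A\preceq\chi I$. We apply Lemma~\ref{le:err} with $P=A$. Let $d=x-x^*$ with $\|d\|<1$, and let $\lambda\ge0$. Then $F'(x)\succeq(1-\|d\|)A$, so the inclusion
\begin{equation}\label{eq:reg}
F(x)+(F'(x)+\lambda I)h+T(x+h)\ni0
\end{equation}
has a unique solution $h$. By monotonicity, the new error $y=d+h$ satisfies
\begin{equation}\label{eq:reg2}
(1-\|d\|)\|y\|_A^2+\lambda\ip hy\le\ip{E_F(x,x^*)}{y}.
\end{equation}

\subsection{Newton's method}

For the iteration \eqref{eq:newton} itself, the radius $2/(3K\chi)$ obtained from \cite{Silva} can be raised to the order $\chi^{-1/4}/K$, and no further.

\begin{proposition}\label{pr:newton}
For every problem in $\cP(K,\chi)$, the iteration \eqref{eq:newton} is well defined and converges to $x^*$ whenever $K\|x_0-x^*\|<\frac23\chi^{-1/4}$. For each $\chi\ge1$ there is such a problem in $\mathbb R^2$ on which it fails to converge from a point with $K\|x_0-x^*\|<\frac4{\sqrt3}\chi^{-1/4}$.
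\end{proposition}

\begin{proof}
For $\lambda=0$, inequalities \eqref{eq:reg2} and \eqref{eq:e3} give
\begin{equation}\label{eq:nw}
\|y\|_A\le\frac{\|d\|}{2(1-\|d\|)}\,\|d\|_A .
\end{equation}
Since $\|d\|\le\|d\|_A$, the iteration converges from every point with $\|d\|_A<2/3$. If $\|d\|<\frac23\chi^{-1/4}$, then $\|y\|_A\le\frac32\sqrt\chi\,\|d\|^2<2/3$. This proves the first statement.

For the second, let $\theta=\chi^{-1/2}$ and
\[
F(b,s)=\big(\chi(b-b|b|/2),\ s-s|s|/2\big),\qquad L=\mathbb R(\theta,1),\qquad T=N_L,\qquad x^*=0 .
\]
This problem is in $\cP(1,\chi)$. The Newton step from $(b,s)$ leads to $s_+(\theta,1)$, where
\[
s_+=-\frac{\sqrt\chi\,b|b|+s|s|}{2(2-|b|-|s|)} .
\]
With $\bar s=4/(3+3\theta)$, the points $\pm\bar s(\theta,1)$ form a cycle. There is $b\in(0,2)$ for which the step from $(b,0)$ gives $s_+=-\bar s$. It satisfies $\sqrt\chi\,b^2/4\le\bar s<4/3$.
\end{proof}

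\subsection{Starting in the classical ball}

Fix $Kt<2/3$. When $T=0$, Newton's method achieves a small factor $q$ with $\log_2\log_2(1/q)+O(1)$ evaluations. The next theorem gives the additional cost of a general $T$.

\begin{theorem}\label{th:ball}
Let $\dim H=\infty$ and fix $K,t$ with $0<Kt<2/3$. Let $\mathcal N(\chi,q)$ be the least number of evaluations with which the factor $q$ can be achieved from distance $t$ on $\cP(K,\chi)$. Then, for deterministic and for randomized methods,
\[
\mathcal N(\chi,q)=(1+o(1))\frac{\ln\chi}{\ln\ln\chi}+\log_2\log_2\frac1q\qquad\text{as }\chi\to\infty,
\]
uniformly in $q\in(0,1/3]$.
\end{theorem}

The upper bound uses a simpler method than \eqref{eq:step}. It solves two linearized inclusions per evaluation.

\begin{lemma}\label{le:reg}
Let $\|x_0-x^*\|\le t<2/3$ and $m=1-3t/2$. Given $x_k$, let $n_k$ solve \eqref{eq:reg} at $x=x_k$ with $\lambda=0$. Let $x_{k+1}-x_k$ solve it with $\lambda=\ip{F'(x_k)n_k}{n_k}/(4m^3)$. Then the sequence is well defined, stays in $B[x^*,t]$, and satisfies
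\[
\|x_n-x^*\|_A\le\sqrt\chi\;t\,\Big(\frac{2t^2}{m^4n}\Big)^{n/2},\qquad n\ge1 .
\]
\end{lemma}

\begin{proof}
If $x_k=x^*$, the sequence stays there. Suppose that $d=x_k-x^*$ satisfies $0<\|d\|\le t$. Write $h=x_{k+1}-x_k$, $y=d+h$ and $\Delta_k=\|d\|^2-\|y\|^2$. By \eqref{eq:nw},
\[
\frac m{1-t}\|d\|_A\le\|n_k\|_A\le2\|d\|_A .
\]
Together with $(1-t)A\preceq F'(x_k)\preceq2A$, this gives $\|d\|_A^2/(4m)\le\lambda\le2\|d\|_A^2/m^3$. Apply \eqref{eq:e3} to the decomposition $-d=(-y)+h$:
\[
\ip{E_F(x_k,x^*)}{y}\le\tfrac12t\|y\|_A^2+\tfrac12\|h\|\,\|d\|_A\|y\|_A .
\]
Hence \eqref{eq:reg2} yields
\[
m\|y\|_A^2+\frac\lambda2\big(\|h\|^2-\Delta_k\big)\le\frac12\|h\|\,\|d\|_A\|y\|_A\le\frac m2\|y\|_A^2+\frac{\|d\|_A^2}{8m}\|h\|^2 .
\]
It follows that $m\|y\|_A^2\le\lambda\Delta_k$. Thus $\Delta_k\ge0$, so $x_{k+1}\in B[x^*,t]$, and $\|y\|_A^2\le2m^{-4}\Delta_k\|d\|_A^2$. Multiply these inequalities for $k<n$. Since $\sum_k\Delta_k\le t^2$, the arithmetic--geometric mean inequality gives the claim.
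\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ball}]
For fixed $\alpha>0$, let $n=\lceil\alpha\ln\chi/\ln\ln\chi\rceil$. Then $n\ln n=(\alpha+o(1))\ln\chi$ and $n=o(\ln\chi)$.

Let $\alpha>1$. For large $\chi$, Lemma~\ref{le:reg} gives $\|x_n-x^*\|_A\le\min\{t,1/2\}$. From then on, by \eqref{eq:nw}, each Newton step at least squares this quantity. After $i$ such steps the error is at most $2^{1-2^i}t$. Hence $\mathcal N(\chi,q)\le n+\log_2\log_2(1/q)+2$.

Let $\alpha<1$. Decreasing $K$ only shrinks the class, so we may assume that $K=1$ and $t\le\delta_1(1/2)$. We use Proposition~\ref{pr:low} with $\eps=1/2$ and $\mu=1/8$. Let $i\ge0$ be the largest integer with $(t/16)^{2^i}\ge q$, or $i=0$ if there is none. Then $i\ge\log_2\log_2(1/q)-O(1)$, with a constant depending only on $t$. Take $N=n+i$ and
\[
a_0=\cdots=a_{n-1}=\frac t{2\sqrt n},\qquad a_{n+j}=8\Big(\frac t{16}\Big)^{2^j}\quad(0\le j\le i).
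\]
Thus $a_n=t/2$, and $a_{j+1}=\mu a_j^2\le a_j/16$ for $n\le j<N$. The first two conditions in \eqref{eq:adm} follow. The product in the third equals $\sqrt n\,(16\sqrt n/t)^n=\chi^{\alpha/2+o(1)}$, so that condition holds for large $\chi$, independently of $q$. Finally, $a_N>qt$ by the choice of $i$ and because $q\le1/3$. Hence $\mathcal N(\chi,q)>n+i$.

Letting $\alpha$ tend to $1$ from both sides completes the proof.
\end{proof}

\subsection{Under a Smale-type condition}\label{sec:smale}

For $\gamma>0$, let $\mathcal S(\gamma,\chi)$ be defined like $\cP(K,\chi)$, with two changes. The function $F$ need only be defined on an open set containing $B(x^*,1/\gamma)$, and on this ball it equals its Taylor series at $x^*$. Condition a3 is replaced by the affine invariant condition of Smale \cite{Smale},
\[
\|F'(x^*)^{-1}F^{(n)}(x^*)\|\le n!\,\gamma^{n-1},\qquad n\ge2 .
\]

\begin{theorem}\label{th:smale}
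Let $q,\eta\in(0,1)$, and define $R_N$ by \eqref{eq:RN} with $K=2\gamma$. There is $\delta=\delta(q,\eta)>0$ such that the following holds on $\mathcal S(\gamma,\chi)$ whenever $\gamma t\le\delta$. If $t\le(1-\eta)R_N$, a deterministic method with $N$ evaluations of $F$ and $F'$ achieves the factor $q$ from distance $t$. If $t\ge(1+\eta)R_N$, and $\dim H$ is infinite or equals $(2N+1)(2N+3)$, no such method does, even when $F$ is a quadratic polynomial and $T=N_L$ for a closed subspace $L$.
\end{theorem}

\begin{proof}
Summing the Taylor series gives $\|A^{-1}F''(x)\|\le2\gamma/(1-\gamma\|x-x^*\|)^3$. So \eqref{eq:aff} holds on $B(x^*,4t)$ with the constant $2\gamma/(1-4\gamma t)^3$. The proof of Theorem~\ref{th:main}(i) uses $F$ only on this ball. Applying it with $\eta/2$ in place of $\eta$ gives the first statement for small $\gamma t$.

For the second, repeat the proof of Proposition~\ref{pr:low} with every $\phi_j$ replaced by $p$. Step~2 is unchanged, except that the bound $\|S(x)\|\le1/2$ is lost. That bound served only to prove global convexity. Now $F$ is a quadratic polynomial with $\|A^{-1}F''\|\le K=2\gamma$, so the problem belongs to $\mathcal S(\gamma,\chi)$. In Step~3, choose $u_k$ exactly orthogonal to the blocks listed there. The gradient and the Hessian of $p$ vanish at the origin, so $g_N$ and $g_k$ have the same gradient and Hessian at $y_k$. Hence the fictitious run is again the true one. The numbers $a_j$ from the proof of Theorem~\ref{th:main}(ii) give the result.
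\end{proof}

\begin{thebibliography}{99}

\bibitem{ASS} Y.~Arjevani, O.~Shamir and R.~Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Math. Program.}, 178:327--360, 2019.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.

\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.

\bibitem{DH} P.~Deuflhard and G.~Heindl. Affine invariant convergence theorems for Newton's method and extensions to related methods. \emph{SIAM J. Numer. Anal.}, 16:1--10, 1979.

\bibitem{Doikov} N.~Doikov. Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742, 2023.

\bibitem{Ferreira} O.~P. Ferreira. Local convergence of Newton's method in Banach space from the viewpoint of the majorant principle. \emph{IMA J. Numer. Anal.}, 29:746--759, 2009.

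\bibitem{FS} O.~P. Ferreira and G.~N. Silva. Local convergence analysis of Newton's method for solving strongly regular generalized equations. arXiv:1604.04568, 2016.

\bibitem{Josephy} N.~H. Josephy. \emph{Newton's Method for Generalized Equations and the PIES Energy Model}. PhD thesis, University of Wisconsin--Madison, 1979.

\bibitem{KSJ} S.~P. Karimireddy, S.~U. Stich and M.~Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.

\bibitem{MS} R.~D.~C. Monteiro and B.~F. Svaiter. Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. \emph{SIAM J. Optim.}, 22:914--935, 2012.

\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Rock70} R.~T. Rockafellar. On the maximality of sums of nonlinear monotone operators. \emph{Trans. Amer. Math. Soc.}, 149:75--88, 1970.

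\bibitem{Rock76} R.~T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J. Control Optim.}, 14:877--898, 1976.

\bibitem{RN} A.~Rodomanov and Yu.~Nesterov. Rates of superlinear convergence for classical quasi-Newton methods. \emph{Math. Program.}, 194:159--190, 2022.

\bibitem{Silva} G.~N. Silva. Local convergence of Newton's method for solving generalized equations with monotone operator. arXiv:1603.05280, 2016.

\bibitem{Smale} S.~Smale. Newton's method estimates from data at one point. In \emph{The Merging of Disciplines: New Directions in Pure, Applied, and Computational Mathematics}, pages 185--196. Springer, 1986.

\bibitem{TW} J.~F. Traub and H.~Wo\'zniakowski. Convergence and complexity of Newton iteration for operator equations. \emph{J. Assoc. Comput. Mach.}, 26:250--258, 1979.

\bibitem{Wang} X.~Wang. Convergence of Newton's method and uniqueness of the solution of equations in Banach space. \emph{IMA J. Numer. Anal.}, 20:123--134, 2000.

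\bibitem{WSD} M.~Weiser, A.~Schiela and P.~Deuflhard. Asymptotic mesh independence of Newton's method revisited. \emph{SIAM J. Numer. Anal.}, 42:1830--1845, 2005.

\end{thebibliography}

\end{document}
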